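# The Numbers of Clusters at Which Univariate k-Mean Clustering Is Nonregular

Claude

*Autonomous unpublished manuscript*

The root-$n$ limit theory of univariate $k$-mean clustering requires the Hessian of the population criterion to be nonsingular at the optimum. For a fixed distribution $F$, let $S(F)$ be the set of $k\ge2$ at which this fails. For the double exponential distribution, $S(F)$ is the set of even numbers. This is shown to be exceptional: for every other log-concave density, $S(F)$ contains only $O(\log K)$ of the integers up to $K$.

Two other classes are then treated. For a density on a compact interval whose logarithm is continuous and piecewise $C^2$, the Hessian for large $k$ is governed by an explicit function of one variable per corner. With a single corner, $S(F)$ is finite unless the strength of the corner is $1$ or $-2$, its upper density is at most $1/2$, and every progression $\{\nu,2\nu,\dots\}$ with $\nu\geq2$ occurs. For smooth positive densities on the whole line there is no restriction. Every set occurs, and a rate $n^{1/(4m-2)}$, $m=1,2,\dots$, can be prescribed separately for each $k$. In particular, there is one smooth density for which root-$n$ convergence fails at every $k\ge 2$.

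*Key words and phrases:* singular Hessian, split function, log-concave density, double exponential distribution, lattice points, optimal quantization.

## 1. Introduction

Univariate $k$-mean clustering cuts the line into $k$ intervals so as to minimize the mean squared distance from an observation to the mean of its interval. For a distribution $F$ with finite variance, an optimal partition is described by the vector $p$ of probabilities to the left of its $k-1$ cut points. The same procedure applied to a sample of size $n$ gives an estimator $p_n$.

Hartigan [5] proved that $n^{1/2}(p_n-p)$ is asymptotically normal, and Pollard [11] proved the corresponding result for the cluster centers in any dimension. Both require a unique optimum with a nonsingular Hessian. Serinko and Babu [12] observed that the Hessian is singular for the double exponential distribution with $k=2$. They found the rate $n^{1/4}$ in that case and developed a limit theory for singular Hessians with $k$ fixed.

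Singularity is a property of the pair $(F,k)$, and one population is usually clustered with several values of $k$. It is therefore natural to fix $F$ and consider
$$S(F)=\{k\ge2:\ \text{the Hessian is singular at some optimal partition into } k \text{ groups}\}.$$
Which sets arise in this way? Can the root-$n$ theory fail at every $k$? Is the double exponential typical of a larger class? These questions do not appear to have been studied, and three answers are given here.

First, among log-concave densities the double exponential stands alone. It is singular at every even $k$, whereas any other member of the class is singular at only $O(\log K)$ values $k\le K$ (Theorem 1). The reason is arithmetic: a singular $k$ produces a lattice point very close to a fixed hyperbola, which degenerates to a line only for the double exponential.

Second, for piecewise smooth densities bounded away from zero on a compact interval, singularity at large $k$ is caused by the corners (Theorem 2). For one corner there are exactly two critical strengths, and $S(F)$ has upper density at most $1/2$. An explicit family has $S(F)=\{\nu,2\nu,\dots\}$ for any $\nu\ge2$.

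Third, every subset of $\{2,3,\dots\}$ is $S(F)$ for some smooth positive density on the line whose quantile function is uniformly close to the normal one (Theorem 3).

The closest earlier work on all $k$ at once concerns sufficient conditions. Fleischer [2], Trushkin [14], and Kieffer [7] proved uniqueness of the optimum under log-concavity. Liu and Pagès [9] showed that the Hessian is nonsingular for uniform densities and for differentiable, strictly log-concave ones. Proposition 1 below is the equality case of the diagonal dominance argument used in that literature, and it serves only as a starting point. The recursion for cells in an exponential tail is known; see Sullivan [13] and Fort and Pagès [3]. The lattice point argument follows an idea of Jarník [6]. The leading term in Theorem 2(i) is that of Panter and Dite [10], and the nearly conserved quantity in its proof is analogous to Lazutkin's for billiards [8].

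Section 2 gives the assumptions and three lemmas. Sections 3, 4, and 5 treat log-concave densities, densities with corners, and smooth densities on the line. The lemmas are proved in the Appendix.

## 2. Assumptions and Preliminary Results

The following assumptions are used, with $\varphi=\log f$. The first is in force throughout.

**(H1)** $F$ has a finite second moment and a density $f$ which is positive and continuous on an open interval $I$ and vanishes elsewhere.

**(H2)** $\varphi$ is concave on $I$.

**(H3)** There are points $a_0<a_1<\dots<a_{m+1}$, $m\ge1$, such that $I=(a_0,a_{m+1})$ and $\varphi$ extends to a continuous function on $[a_0,a_{m+1}]$ which is $C^2$ on each $[a_i,a_{i+1}]$.

Every log-concave density satisfies (H1) and (H2).

Let $V_k=\{t:0<t_1<\dots<t_{k-1}<1\}$, $t_0=0$, $t_k=1$, and $G(s)=\int_0^sF^{-1}$. A point $t\in V_k$ defines cut points $x_j=F^{-1}(t_j)$, with $x_0$ and $x_k$ the ends of $I$. The $j$th cell $(x_{j-1},x_j)$ has probability $\pi_j=t_j-t_{j-1}$ and mean $\mu_j=[G(t_j)-G(t_{j-1})]/\pi_j$. Hartigan's split function is
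$$B(t,k)=\sum_{j=1}^k\pi_j\mu_j^2-G(1)^2 .$$
The within group sum of squares is $\operatorname{Var}F-B$. Its minimum $D_k$ tends to zero as $k\to\infty$.

The function $B$ extends continuously to the closure of $V_k$, and dividing a cell increases it. Its maximizers therefore form a nonempty compact subset of $V_k$. It is twice continuously differentiable on $V_k$, with gradient $B^{(1)}$ and Hessian $B^{(2)}$, and
$$B^{(1)}_j=(\mu_{j+1}-\mu_j)(\mu_{j+1}+\mu_j-2x_j).\tag{1}$$
Thus a partition is stationary if and only if
$$x_j-\mu_j=\mu_{j+1}-x_j=:r_j,\qquad 1\le j\le k-1 .$$
Put also $r_0=\mu_1-x_0$ and $r_k=x_k-\mu_k$. Let $\gamma_k\geq0$ be the least eigenvalue of $-B^{(2)}(p)$, minimized over the maximizers $p$. Then $S(F)=\{k\ge2:\gamma_k=0\}$.

**Lemma 1.** (i) *A stationary partition, including its number of cells, is determined by any one pair $(x_j,r_j)$ with $1\le j\le k-1$. In particular, it is determined by its last cut point.*

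(ii) *For $k\ge3$, the last coordinate of any maximizer of $B(\cdot,k)$ exceeds that of any maximizer of $B(\cdot,k-1)$.*

(iii) *At a maximizer, the null space of $B^{(2)}$ is trivial or is spanned by a vector with positive entries. The matrix obtained by deleting the last row and column is negative definite.*

**Lemma 2.** *Assume* (H2) *or* (H3)*, and let $t$ be stationary. Put $q_j=r_jf(x_j)$, using a one-sided limit at a finite end of $I$ and the value $0$ at an infinite end. If $\tau_j=f(x_j)\xi_j$ for $1\le j\le k-1$ and $\xi_0=\xi_k=0$, then $-\frac12\tau^TB^{(2)}\tau$ equals*
$$Q(\xi)=\sum_{j=1}^k\Big[\frac{q_{j-1}q_j}{\pi_j}(\xi_j-\xi_{j-1})^2+c_j\big(q_{j-1}\xi_{j-1}^2+q_j\xi_j^2\big)\Big],\tag{2}$$
*where $c_j=-\mathrm E[(X-\mu_j)\varphi'(X)\mid x_{j-1}<X<x_j]$ and $X\sim F$.*

In the next lemma a subscript $n$ denotes the sample version of a quantity. Apart from its last assertion, the lemma is Hartigan's consistency theorem [5] together with Lemma 2 of [12].

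**Lemma 3.** *Suppose that $B(\cdot,k)$ has a unique maximizer $p$, and let $Z_n$ have components $2r_j[\mu_{jn}(p)+\mu_{j+1,n}(p)-2F_n^{-1}(p_j)]$. Then $p_n\to p$ in probability,*
$$B^{(1)}(p_n)=-Z_n+o_p(n^{-1/2}),\tag{3}$$
*and $n^{1/2}Z_n\Rightarrow N(0,\Sigma)$. The matrix $\Sigma$ is nonsingular.*

Suppose that the maximizer is unique. If $k\notin S(F)$, then (3) gives Hartigan's central limit theorem. If $k\in S(F)$, multiplication of (3) by a null vector shows that $n^{1/2}|p_n-p|\to\infty$ in probability. So when the optima are unique, $S(F)$ is exactly the set of $k$ at which root-$n$ convergence fails.

## 3. Log-Concave Densities

Under (H2) there is exactly one stationary partition for each $k$ ([7, 14]; see also [4, Theorem 5.1]).

**Proposition 1.** *Under* (H2)*, $k\in S(F)$ if and only if $I=\mathbb R$ and $\varphi$ is affine on every cell of the optimal partition.*

*Proof.* Since $\varphi'$ is nonincreasing, $c_j\ge0$, with equality exactly when $\varphi$ is affine on the $j$th cell. All terms in (2) are therefore nonnegative. They all vanish for some $\xi\ne0$ if and only if $\xi_1=\dots=\xi_{k-1}$, every $c_j$ is zero, and $q_0=q_k=0$. When $\varphi$ is affine on the first cell, $q_0=0$ means that $x_0=-\infty$. The last cell is treated in the same way. ∎

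**Theorem 1.** *Let $F$ have a log-concave density.*

(i) *If $F$ is a double exponential distribution, with any location and scale, then $S(F)=\{2,4,6,\dots\}$.*

(ii) *Otherwise there is a constant $C_F$ such that, for all $K\ge2$,*
$$\#\{k\in S(F):k\le K\}\le C_F\log K .$$

*Proof.* In case (i) the optimal partition is symmetric, by uniqueness. The center of symmetry is thus a cut point exactly when $k$ is even, and Proposition 1 applies.

For (ii), assume that $S(F)$ is nonempty. By Proposition 1, $\varphi$ is piecewise affine on $\mathbb R$ with finitely many corners $a_1<\dots<a_m$, $m\ge1$. For each $k\in S(F)$ all the corners are cut points. Let $i$ be the number of cells to the left of $a_1$, and put $r=r_i$. Constants below depend only on $F$.

*Step 1: one cell.* Consider a cell of length $h$ on which $\varphi'=\lambda\ne0$. Let $r_-$ and $r_+$ be the distances from its mean to its left and right ends. With $s=\lambda h/2$, integration gives
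$$\lambda r_\mp=s\pm g,\qquad g=g(s)=s\coth s-1=\frac{s^2}3-\frac{s^4}{45}+O(s^6).\tag{4}$$
Define
$$A(\delta)=\frac3{2\delta}+\frac\delta{15},\qquad M(\delta)=\log|\delta|+\frac{2\delta^2}{135}.$$
Substitution of (4) shows that, as $s\to0$,
$$A(\lambda r_+)-A(\lambda r_-)=\frac{3g}{s^2-g^2}-\frac{2g}{15}=1+O(s^4),\tag{5}$$
$$M(\lambda r_-)-M(\lambda r_+)=2\operatorname{artanh}\frac gs+\frac{8sg}{135}=\frac{\lambda h}3+O(|s|^5).\tag{6}$$

*Step 2: a tail.* Let $\lambda_0>0$ be the slope of $\varphi$ to the left of $a_1$. For $l\le i$ one has $\lambda_0r_l=\delta_l$, where $\delta_1=1$ and
$$\delta_l=s+g(s),\qquad\delta_{l+1}=s-g(s)$$
for a suitable $s=s_l>0$. The function $s+g(s)$ increases from $0$ to $\infty$, and $0<g(s)<s$. This recursion therefore defines a positive decreasing sequence which does not depend on $F$ or $k$. It tends to zero, because $2g(s_l)=\delta_l-\delta_{l+1}\to0$.

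By (5), $A(\delta_{l+1})-A(\delta_l)=1+O(\delta_l^4)$. Hence $\delta_l\sim3/(2l)$, and summation gives
$$A(\delta_l)=l+c+O(\delta_l^3)\tag{7}$$
for an absolute constant $c$. With $N=i+c$, it follows that as $i\to\infty$,
$$N=\frac3{2\lambda_0}\Big(\frac1r+\frac{2\lambda_0^2}{45}r\Big)+O(r^3),\qquad r=\frac3{2\lambda_0N}+O(N^{-3}).\tag{8}$$
Since $i$ determines $r$, it determines $k$, by Lemma 1(i). Also $i\le k$. It thus suffices to count the values $i\le K$ that occur.

*Step 3: a second integer.* It is claimed that there are constants $\alpha_0$, $\alpha$, and $\beta\ne0$ such that to each $i$ that occurs there corresponds an integer $j$ with
$$j=\alpha_0+\alpha N+\frac\beta N+O(N^{-3}).\tag{9}$$

Suppose first that $m=1$. Let $-\lambda_1$ be the slope to the right of $a_1$, and let $j$ be the number of cells there. Then $\lambda_1r=\delta_j$, so (7) and (8) give
$$j+c-\frac{\lambda_0}{\lambda_1}N=\frac{\lambda_1^2-\lambda_0^2}{15\lambda_1}\,r+O(r^3).$$
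Here $\lambda_1\ne\lambda_0$, since $F$ is not double exponential, and (9) follows.

Suppose next that $m\ge2$. Let $\lambda$ be the slope on $(a_1,a_2)$, let $j$ be the number of cells in this interval, and put $b=a_2-a_1$ and $\Lambda=e^{\lambda b/3}$. For the moment let $\lambda\neq0$.

In a cell of length $h$ the ratio $r_+/r_-$ lies between $e^{-|\lambda|h}$ and $e^{|\lambda|h}$. All $j$ cells therefore have lengths comparable to $r$, and $j=O(1/r)$. Put $r'=r_{i+j}$. Summing (6) over these cells gives $M(\lambda r)-M(\lambda r')=\log\Lambda+O(r^4)$, whence
$$\frac1{r'}=\frac\Lambda r\Big[1-\frac{2\lambda^2r^2}{135}(1-\Lambda^{-2})+O(r^4)\Big].$$
Summing (5) gives $j=A(\lambda r')-A(\lambda r)+O(r^3)$. With $b_*=3(\Lambda-1)/\lambda>0$, this becomes
$$j=\frac{b_*}2\Big[\frac1r-\frac{2\lambda^2}{135}\Big(1+\frac4\Lambda\Big)r\Big]+O(r^3).$$
For $\lambda=0$ all the cells have length $2r$, and the same formula holds with $b_*=b$. Comparison with (8) yields
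$$j-\frac{\lambda_0b_*}3N=-\frac{b_*}{135}\Big[3\lambda_0^2+\lambda^2\Big(1+\frac4\Lambda\Big)\Big]r+O(r^3).$$
The coefficient of $r$ is strictly negative, so (9) holds again.

*Step 4: counting.* Fix $\varepsilon>0$ with $|\beta|\varepsilon^3<1/2$. Suppose that three values $N_1<N_2<N_3$ occur in $[T,(1+\varepsilon)T]$, with corresponding integers $j_1,j_2,j_3$. The number
$$(N_2-N_1)(j_3-j_1)-(N_3-N_1)(j_2-j_1)$$
is an integer. By (9) it equals
$$(N_3-N_1)\Big[\beta\,\frac{(N_2-N_1)(N_3-N_2)}{N_1N_2N_3}+O(T^{-3})\Big].$$
For large $T$ this is less than $1$ in absolute value, so it vanishes. Consequently $(N_2-N_1)(N_3-N_2)\le C$ for a constant $C$.

Distinct values of $N$ differ by at least $1$. The number of values in $[T,(1+\varepsilon)T]$ is therefore bounded independently of $T$. Apart from a bounded initial segment, the range $i\le K$ is covered by $O(\log K)$ such intervals. ∎

**Remark 1.** The set in (ii) need not be empty. If $\varphi$ has a single corner and $\lambda_0/\lambda_1=\delta_i/\delta_j$, then $i+j\in S(F)$. If the constant $\alpha$ in (9) is rational, then $S(F)$ is finite, because $j-\alpha_0-\alpha N$ lies in a discrete set and tends to zero through nonzero values. Whether $S(F)$ is always finite in case (ii) is not settled here.

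## 4. Densities with Corners

Throughout this section (H3) is assumed. Put
$$w=f^{1/3},\qquad y(x)=\int_{a_0}^xw,\qquad L=y(a_{m+1}),\qquad L_i=y(a_{i+1})-y(a_i).$$
To the $i$th corner, $1\le i\le m$, attach the numbers
$$\ell_i=\frac{y(a_i)}L,\qquad\sigma_i=\frac{\varphi'(a_i-)-\varphi'(a_i+)}{3w(a_i)},$$
and write $\ell=(\ell_1,\dots,\ell_m)$.

Let $\omega$ be the function of period $1$ which equals $\theta^2(1-\theta)^2$ on $[0,1]$. It is $C^2$, and $\omega''(\theta)=2-12\theta(1-\theta)$ on $[0,1]$. For $\alpha\in(\mathbb R/\mathbb Z)^m$ and $u\in\mathbb R^m$, with $u_0=u_{m+1}=0$, define
$$E_\alpha(u)=\sum_{i=0}^m\frac{(u_{i+1}-u_i)^2}{L_i}-\sum_{i=1}^m\sigma_i\,\omega(\alpha_i+u_i).$$
The global minimizers of $E_\alpha$ are bounded uniformly in $\alpha$. A minimizer is called *degenerate* if the Hessian $E_\alpha''$ is singular there.

**Theorem 2.** *Suppose that $F$ satisfies* (H3).

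(i) *As $k\to\infty$,*
$$D_k=\frac{L^3}{12k^2}+\frac{L^4}{k^4}\Big[C_0+\frac14\min_uE_{k\ell}(u)+o(1)\Big],\qquad C_0=\frac1{1080}\int_I\frac{3\varphi''-2\varphi'^2}{w}\,dx,$$
*where the integral omits the corners.*

(ii) *Let $k\to\infty$ through a sequence along which $k\ell\to\alpha$ modulo $1$. If no minimizer of $E_\alpha$ is degenerate, then $\liminf k^3\gamma_k>0$. If every minimizer is degenerate, then $k^3\gamma_k\to0$.*

*Proof.* Put $H=L/k$.

*Step 1: one cell.* Let a cell $C$ have midpoint $\bar x$, small length $h$, and mean $\mu$. Put $\Delta=\int_Cw$ and $D(C)=\int_C(x-\mu)^2f$. Let $\zeta(z)=\varphi(\bar x+hz)-\varphi(\bar x)$, which is $O(h)$. With all integrals over $|z|\le1/2$,
$$\frac{12D(C)}{\Delta^3}=12\,\frac{\int z^2e^\zeta-(\int ze^\zeta)^2/\int e^\zeta}{(\int e^{\zeta/3})^3}=1+\int(12z^2-1)\zeta+R(\zeta)+O(h^3).$$
Here $R$ is a bounded quadratic form whose value at $\zeta(z)=z$ is $-1/45$.

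If $C$ contains no corner, then $\zeta=h\varphi'z+h^2\varphi''z^2/2+o(h^2)$, uniformly in $C$. Hence
$$D(C)=\frac{\Delta^3}{12}+\Delta^5\Big[\frac{3\varphi''-2\varphi'^2}{1080\,w^2}(\bar x)+o(1)\Big].\tag{10}$$
Suppose instead that $C$ contains $a_i$ at relative position $\theta\in[0,1]$. Then $\zeta$ differs from an affine function by
$$-3\sigma_iw(a_i)h\,(z+\tfrac12-\theta)_++O(h^2).$$
The function $12z^2-1$ is orthogonal to affine functions, and $\int(12z^2-1)(z+\frac12-\theta)_+\,dz=\omega(\theta)$. Therefore
$$D(C)=\frac{\Delta^3}{12}-\frac{\sigma_i}4\,\omega(\theta)\Delta^4+O(h^5).\tag{11}$$

*Step 2: optimal cells have nearly equal $y$-length.* Consider an optimal partition, with cell lengths $h_j$ and $y$-lengths $\Delta_j$. Since $D_k\to0$ and $f$ is bounded below, $h_*=\max h_j\to0$.

In a cell without a corner, $\mu-\bar x=h^2\varphi'(\bar x)/12+O(h^3)$. So both $r_{j-1}/r_j$ and $w(x_j)/w(x_{j-1})$ equal $1+h_j\varphi'(\bar x)/3+O(h_j^2)$. The product $r_jw(x_j)$ thus changes by a factor $1+O(h_j^2)$ across such a cell. It changes by a factor $1+O(h_j)$ across each of the at most $m$ other cells. It is therefore constant in $j$ up to a factor $1+O(h_*)$.

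Since $\Delta_j=2r_jw(x_j)(1+O(h_j))$ and $\sum\Delta_j=L$, it follows that $h_*=O(H)$ and
$$\Delta_j=H+O(H^2)\quad\text{uniformly in }j.\tag{12}$$

*Step 3: the sum of squares.* Take any partitions satisfying (12), and put $d_j=\Delta_j-H$. Let $a_i$ lie in cell $n_i+1$ at relative position $\theta_i\in[0,1)$. Set $u_i=n_i+\theta_i-k\ell_i$, $n_0=0$, and $n_{m+1}=k$. Because $y(a_i)=k\ell_iH$,
$$\sum_{j\le n_i}d_j=-Hu_i+O(H^2).$$
In particular, $u$ is bounded and $n_{i+1}-n_i=L_i/H+O(1)$.

Sum (10) and (11) over the cells and use $\sum d_j=0$. The within group sum of squares is found to be
$$\frac{L^3}{12k^2}+\frac H4\sum_jd_j^2+H^4\Big[C_0-\frac14\sum_i\sigma_i\omega(k\ell_i+u_i)+o(1)\Big].$$
The Cauchy–Schwarz inequality on each block $n_i<j\le n_{i+1}$ gives
$$\sum_jd_j^2\ge H^3\sum_{i=0}^m\frac{(u_{i+1}-u_i)^2}{L_i}+O(H^4).\tag{13}$$

Conversely, let a bounded $u$ be given. Interpolate linearly in $y$ between the values $0$ at $a_0$, $k\ell_i+u_i$ at $a_i$, and $k$ at $a_{m+1}$. Cut where this function is an integer. The resulting partition satisfies (12), realizes $u$ up to $O(H)$, and gives equality in (13).

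This proves (i). It also shows that the vector $u$ of any optimal partition satisfies
$$E_{k\ell}(u)=\min E_{k\ell}+o(1).\tag{14}$$

*Step 4: the Hessian.* For an optimal partition, Step 2 gives
$$q_j=\tfrac12Hw(x_j)^2(1+O(H)),\qquad\frac{q_{j-1}q_j}{\pi_j}=\frac{H^2w(x_j)}{4h_j}(1+O(H)).$$
In a cell without a corner, $c_j=-h_j^2[\varphi''(\bar x)+o(1)]/12$. In the cell containing $a_i$,
$$c_j=\tfrac32\sigma_iH\theta_i(1-\theta_i)+O(H^2).$$

Identify $\xi$ with the piecewise linear function taking the value $\xi_j$ at $x_j$. It vanishes at the ends of $I$, and its oscillation on a cell is at most $h_*^{1/2}\|\xi'\|_2$. Thus (2) gives, uniformly in $\xi$,
$$\frac{4Q(\xi)}{H^2}=\int\Big(w\xi'^2-\frac{w\varphi''}3\xi^2\Big)dx+6\sum_i\sigma_i\theta_i(1-\theta_i)w(a_i)^2\xi(a_i)^2+o(\|\xi'\|_2^2).$$

Put $\eta=w\xi$. Between corners the integrand equals $\eta'^2/w-(w'\xi^2)'$, and the jump of $w'$ at $a_i$ is $-\sigma_iw(a_i)^2$. The main part of the right side is therefore
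$$\int_0^L\Big(\frac{d\eta}{dy}\Big)^2dy-\frac12\sum_i\sigma_i\omega''(\theta_i)\eta(a_i)^2=\frac12e^TE''_{k\ell}(u)\,e+\int_0^L\Big(\frac{d\tilde\eta}{dy}\Big)^2dy.\tag{15}$$
Here $e_i=\eta(a_i)$, and $\tilde\eta$ is $\eta$ minus its interpolant at $a_0,\dots,a_{m+1}$, taken linearly in $y$. Note also that, for the vector $\tau$ of Lemma 2, $|\tau|^2$ is comparable to $k\|\xi\|_2^2$.

For each $k$ choose a maximizer attaining $\gamma_k$. Every subsequence has a further subsequence along which $u$ converges. By (14) the limit $u^*$ minimizes $E_\alpha$.

If $u^*$ is nondegenerate, then (15) is at least a positive constant times $\|\xi'\|_2^2$ for large $k$. Poincaré's inequality then shows that $k^3\gamma_k$ is bounded away from zero.

If $u^*$ is degenerate, take a null vector $e$ of $E_\alpha''(u^*)$, and let $\eta$ be the corresponding function with $\tilde\eta=0$. The interpolants of $\eta/w$ at the cut points converge to it in $H^1(I)$. For these interpolants $Q(\xi)=o(H^2)$, while $|\tau|^2$ is of exact order $k$. Hence $k^3\gamma_k\to0$. ∎

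**Corollary 1.** *Under* (H3)*, if $1,\ell_1,\dots,\ell_m$ are linearly independent over the rationals, then $S(F)$ has density zero.*

*Proof.* Let $\mathcal C$ be the set of $\alpha$ for which $E_\alpha$ has a degenerate minimizer. It is closed. Write $u^TKu$ for the positive definite quadratic part of $E_\alpha$. With $v=\alpha+u$, the equation $E'_\alpha(u)=0$ reads
$$\alpha=v-\tfrac12K^{-1}\big(\sigma_i\omega'(v_i)\big)_{i\le m}.$$
The right side is a $C^1$ map of $\mathbb R^m$ into itself, with derivative $\frac12K^{-1}E_\alpha''(u)$. By Sard's theorem $\mathcal C$ has measure zero.

By Theorem 2(ii), all limit points of $k\ell$ along $S(F)$ lie in $\mathcal C$. The result follows from Weyl's equidistribution theorem. ∎

For a single corner, define its *strength* by $\kappa=\sigma_1L_0L_1/L$. This number is invariant under changes of location and scale.

**Corollary 2.** *Suppose that* (H3) *holds with $m=1$. Along a sequence $k\to\infty$, one has $k^3\gamma_k\to0$ if and only if*
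$$\kappa=1\ \text{ and }\ k\ell_1\to0,\qquad\text{or}\qquad\kappa=-2\ \text{ and }\ k\ell_1\to\tfrac12,$$
*the limits being taken modulo $1$. Consequently:*

(a) *$S(F)$ is finite if $\kappa\notin\{1,-2\}$;*

(b) *$S(F)$ has density zero if $\ell_1$ is irrational;*

(c) *if $\ell_1$ has denominator $\nu$ in lowest terms, all but finitely many members of $S(F)$ lie in one residue class modulo $\nu$.*

*In every case the upper density of $S(F)$ is at most $1/2$.*

*Proof.* Here $E_\alpha(u)$ is a positive multiple of $u^2-\kappa\omega(\alpha+u)$. At a degenerate minimizer, $\kappa\omega''(v)=2$, where $v=\alpha+u$. If $v$ is an integer, then $\kappa=1$. Otherwise $\omega$ is smooth at $v$, and minimality forces $\omega'''(v)=0$. This gives $v\equiv1/2$ and $\kappa=-2$. In both cases $\omega'(v)=0$, so $u=0$ and $\alpha\equiv v$.

Conversely, $u^2-\omega(u)$ is positive for $u\ne0$ and equals $2|u|^3-u^4$ for $|u|\le1$. The function $u^2+2\omega(\frac12+u)$ equals $\frac18+2u^4$ for $|u|\le\frac12$ and exceeds $\frac14$ elsewhere. In each case $0$ is the only minimizer, and it is degenerate.

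Theorem 2(ii), applied along subsequences, gives the equivalence. Statements (a)–(c) follow, and $\nu\ge2$ because $0<\ell_1<1$. ∎

**Remark 2.** The double exponential distribution does not satisfy (H3), but the formulas give it $\kappa=1$ and $\ell_1=1/2$. The term $2|u|^3$ above matches the cubic behavior of the split function found in [12]. For $\kappa=-2$, Corollary 2 establishes only asymptotic degeneracy; no example with $S(F)$ infinite is claimed.

The following family shows that the bound $1/2$ is attained, and that (c) is sharp for every $\nu$.

**Example 1.** For $L_0,L_1>0$, let $f$ be proportional to
$$(1+2|x|/L_0)^{-3/2}\ \text{ on }[-\tfrac32L_0,0],\qquad(1+2x/L_1)^{-3/2}\ \text{ on }[0,\tfrac32L_1].$$
Then $\kappa=1$, $\ell_1=L_0/(L_0+L_1)$, and
$$S(F)=\{k\ge2:k\ell_1\text{ is an integer}\}.$$
In particular, $L_1=(\nu-1)L_0$ gives $S(F)=\{\nu,2\nu,\dots\}$.

To verify this, omit the normalizing constant and measure $y$ from the origin, so that $-L_0\le y\le L_1$. Put $\sigma=1/L_0+1/L_1$. The function $z=1/w$ is affine in $y$ on each side of the origin, with $z(0)=1$. Moreover $dx=z\,dy$ and $f\,dx=z^{-2}dy$.

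Consider an interval on one side of the origin, with $y$-length $\Delta$ and end values $z_\pm$. Its mass is $\Delta/(z_-z_+)$, its mean is at distances $z_\pm\Delta/2$ from its ends, and its sum of squares is exactly $\Delta^3/12$. For a cell $-a<y<b$ containing the origin, pooling the two parts gives
$$D(a,b)=\frac{a^3+b^3}{12}+\frac{(a+b)^2}{4(1/a+1/b+\sigma)}=\frac{(a+b)^3}{12}-\frac{\sigma\rho\,a^2b^2}4,\qquad\rho=\frac{a+b}{a+b+\sigma ab}.\tag{16}$$
Its partial derivatives are $(a+\rho b)^2/4$ and $(b+\rho a)^2/4$.

Suppose that a stationary partition has such a cell, with $i$ cells to its left and $j$ to its right, so that $k=i+j+1$. The left cells then have $y$-length $a+\rho b$ and the right cells have $y$-length $b+\rho a$. Thus
$$(i+1)a+i\rho b=L_0,\qquad(j+1)b+j\rho a=L_1.\tag{17}$$
These equations give $i\rho b<L_0$ and $(j+1)b\le L_1$. Since $\rho<1$, this proves the first of the inequalities
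$$\sigma i(j+1)\rho b<k,\qquad\sigma j(i+1)\rho a<k,\tag{18}$$
and the second is symmetric. Now $1-\rho=\sigma\rho ab/(a+b)\le\sigma\rho a$, so (17) and (18) yield
$$iL_1-(j+1)L_0=i(j+1)(1-\rho)b-[k+ij(1-\rho)]a<0 .$$
Hence $i<k\ell_1$, and by symmetry $k\ell_1<i+1$. So $k\ell_1$ is not an integer.

Such a partition has a nonsingular Hessian. For fixed $(a,b)$, the Hessian in the other cut points is positive definite. Eliminating them leaves the function
$$\frac{(L_0-a)^3}{12i^2}+\frac{(L_1-b)^3}{12j^2}+D(a,b),$$
where a term with $i=0$ or $j=0$ is dropped and its variable is held fixed. The partial derivatives are positive multiples of the differences between the two sides of (17). With $\theta=a/(a+b)$, the Jacobian of the left sides of (17) is
$$(i+1)(j+1)-ij\rho^3-\sigma\rho^2\big[i(j+1)(1-\theta)^2b+j(i+1)\theta^2a\big].$$
By (18) this is at least $k-k[(1-\theta)^2+\theta^2]>0$.

If instead the origin is a cut point of a stationary partition, all cells have the same $y$-length $H$, and $k\ell_1$ is an integer. Displace that cut point by $\varepsilon$ in $y$, keeping the cells on each side equal. The sum $\sum\Delta_j^3/12$ increases by $\sigma H^2\varepsilon^2/4+O(|\varepsilon|^3)$. The last term in (16) contributes $-\sigma H^2\varepsilon^2/4+O(|\varepsilon|^3)$. The second variation thus vanishes in this direction.

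When $k\ell_1$ is an integer this is the only stationary partition. It is therefore optimal, and its Hessian is singular. This proves the claim.

## 5. Smooth Densities on the Line

Without a restriction on shape or support, the behavior at different values of $k$ can be prescribed independently. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $\varepsilon>0$ and let $m_2,m_3,\dots$ be positive integers. There is a distribution $F$ with a positive $C^\infty$ density on $\mathbb R$ and $\sup|F^{-1}-\Phi^{-1}|\le\varepsilon$ such that the following hold for every $k\ge2$.*

(i) *$B(\cdot,k)$ has a unique maximizer $p$.*

(ii) *$k\in S(F)$ if and only if $m_k>1$.*

(iii) *If $m_k>1$, then*
$$n^{1/(4m_k-2)}(p_n-p)\Rightarrow\operatorname{sign}(W)\,|W|^{1/(2m_k-1)}\,v_k,$$
*where $W\sim N(0,1)$ and $v_k$ is a constant vector with positive entries.*

*Proof.* The construction is carried out on $G$, and $B_G$ denotes the corresponding split function. Put $G_1(s)=\int_0^s\Phi^{-1}$. Call $G$ *admissible* if $G-G_1\in C_c^\infty(0,1)$ and $G''>0$. For admissible $G$ and $\tilde G$ the cell means differ by at most $d=\sup|\tilde G'-G'|$. Hence, for all $k$ and $t$,
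$$|B_{\tilde G}(t,k)-B_G(t,k)|\le2d\int_0^1|G'|+d^2.\tag{19}$$

Write $t=(t',s)$, where $s$ is the last coordinate. Suppose that $B_G(\cdot,k)$ has a unique maximizer $(p',s_*)$. By Lemma 1(iii), for $s$ near $s_*$ the maximum over $t'$ near $p'$ is attained at a single point $\chi(s)$. This point and the maximal value $P(s)$ are smooth in $s$. Say that $G$ has *order $m$ at $k$* if the maximizer is unique and
$$P(s)=P(s_*)-c(s-s_*)^{2m}+O(|s-s_*|^{2m+1}),\qquad c>0.$$
The Hessian is then singular exactly when $m>1$, since $P''(s_*)$ is its Schur complement.

Admissible functions $G_2,G_3,\dots$ will be constructed with the following properties, where $s_1=0$.

(a) $G_k$ has order $m_k$ at $k$. Its maximizer $p^k$ has last coordinate $s_k>s_{k-1}$.

(b) $G_k=G_{k-1}$ on a neighborhood of $[0,s_{k-1}]$, and $\sup|G_k'-G_{k-1}'|\le2^{-k}\varepsilon$.

(c) For $2\le l<k$ and all $t$, the deficit $B(p^l,l)-B(t,l)$ under $G_k$ is at least $1-2^{-k}$ times the deficit under $G_{k-1}$.

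By (b) and (c), $G_k$ retains the maximizer $p^l$ and the order $m_l$ at every $l<k$.

*Step 1: uniqueness.* Suppose that $G_{k-1}$ has been constructed. Let $p^k=(p',s_k)$ be a maximizer of $B_{G_{k-1}}(\cdot,k)$ with the smallest last coordinate. By Lemma 1, $s_k>s_{k-1}$, and every other maximizer has last coordinate in $(s_k,\bar s]$ for some $\bar s<1$.

Choose $\psi\in C_c^\infty(0,1)$ which is nonnegative, zero on $(0,s_k]$, and positive on $(s_k,\bar s]$. For small $\eta\ge0$ the function $G=G_{k-1}+\eta\psi$ is admissible, and for all $l$ and $t$,
$$\frac{\partial}{\partial\eta}B_G(t,l)=-2\sum_j(\mu_{j+1}-\mu_j)\psi(t_j)\le0 .$$
The inequality is strict if some $\psi(t_j)>0$. Fix a small $\eta>0$. Then $p^k$ is the unique maximizer of $B_G(\cdot,k)$, and no earlier deficit has decreased. Put $B_*=B_G(p^k,k)$.

*Step 2: a barrier.* Let $\beta(t',s,g)$ be the expression for $B_G((t',s),k)$ with $G(s)$ replaced by a free variable $g$. Choose a small neighborhood $U\times J$ of $(p',s_k)$ such that no coordinate of a point of $U$ lies in $J$. By Lemma 1(iii),
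$$\Psi(s,g)=\max_{t'\in U}\beta(t',s,g)$$
is attained at a single point and is smooth for $(s,g)$ near $(s_k,G(s_k))$. At that point $\Psi_g=\beta_g=2(\mu_{k-1}-\mu_k)<0$.

After shrinking $J$, the equation $\Psi(s,\Gamma(s))=B_*$ defines a smooth function $\Gamma$ on $J$. It satisfies $\Gamma(s_k)=G(s_k)$ and $\Gamma<G$ elsewhere on $J$. In particular $\Gamma'(s_k)=G'(s_k)$.

The function $s\mapsto\beta(p',s,\Gamma(s))$ has a maximum at $s_k$. Its second derivative there is
$$\beta_g\,\Gamma''(s_k)+2r_{k-1}^2\big(\pi_{k-1}^{-1}+\pi_k^{-1}\big)\le0 .$$
Since $\beta_g<0$, it follows that $\Gamma''(s_k)>0$.

*Step 3: the order.* Put $x=s-s_k$ and $\tilde\Gamma=\Gamma+x^{2m_k}$. Let $\phi_0$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\eta',\delta>0$ define
$$\phi(x)=\phi_0\big(\eta'\log(\delta/|x|)\big),\qquad G_k=G+\phi\,(\tilde\Gamma-G).$$
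The cutoff $\phi$ equals $1$ near $x=0$ and vanishes for $|x|\ge\delta$. It satisfies $|x\phi'|+|x^2\phi''|=O(\eta')$, uniformly in $\delta$. Since $\tilde\Gamma-G$ and its derivative are $O(x^2)$ and $O(|x|)$,
$$G_k''=(1-\phi)G''+\phi\tilde\Gamma''+O(\eta'),\qquad\sup|G_k'-G'|=O(\delta).$$
Fix $\eta'$ small. Then $G_k$ is admissible for all small $\delta$.

Outside $U\times J$, the function $B_G(\cdot,k)$ is bounded away from $B_*$. By (19) the same is true of $B_{G_k}(\cdot,k)$ when $\delta$ is small. On $J$ one has $G_k>\Gamma$ except at $s_k$. Inside $U\times J$, therefore, $B_{G_k}\le\Psi(s,G_k(s))<B_*$ for $s\neq s_k$. So $p^k$ is still the unique maximizer. Near $s_k$,
$$P(s)=\Psi\big(s,\Gamma(s)+x^{2m_k}\big)=B_*+\Psi_g\,x^{2m_k}+O(|x|^{2m_k+1}),$$
which gives (a).

Property (b) holds if $\eta$ and $\delta$ are small. For (c), note that the passage from $G$ to $G_k$ changes $B(t,l)$ only when some coordinate of $t$ is within $\delta$ of $s_k$. All coordinates of $p^l$ are at most $s_{k-1}$, so the deficit at such $t$ is bounded below uniformly for small $\delta$. Thus (c) follows from (19).

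*Step 4: the limit.* By (b), $G_k'$ converges uniformly to a quantile function $F^{-1}$ within $\varepsilon$ of $\Phi^{-1}$. By (c) and $\prod(1-2^{-k})>0$, each $p^k$ is the unique maximizer for $F$.

If $s_k$ had a limit $s_\infty<1$, the last optimal cell would contain the quantiles in $(s_\infty,1)$ for every $k$. This contradicts $D_k\to0$. Hence $s_k\to1$, and the limit function agrees with $G_k$ on a neighborhood of $[0,s_k]$. It follows that $F^{-1}$ is a smooth diffeomorphism of $(0,1)$ onto $\mathbb R$, and that the order at $k$ is $m_k$. This proves (i) and (ii).

For (iii), write $m=m_k>1$ and $p_n=(t_n',\hat s_n)$. The first $k-2$ equations of (3) and Lemma 1(iii) give $t'_n-\chi(\hat s_n)=O_p(n^{-1/2})$.

Put $v(s)=(\chi'(s),1)$. At $t'=\chi(s)$, the function $t'\mapsto v(s)^TB^{(1)}(t',s)$ has value $P'(s)$ and zero gradient. Multiplying (3) by $v(\hat s_n)$ therefore yields
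$$2mc\,(\hat s_n-s_k)^{2m-1}(1+o_p(1))=v(s_k)^TZ_n+o_p(n^{-1/2}).$$
By Lemma 3, $n^{1/2}$ times the right side has a nondegenerate centered normal limit. Finally,
$$p_n-p=(\hat s_n-s_k)\,[v(s_k)+o_p(1)]+O_p(n^{-1/2}).$$
The vector $v(s_k)$ is a null vector of $B^{(2)}(p)$, so its entries are positive by Lemma 1(iii). This gives (iii). ∎

## Appendix

*Proof of Lemma 1.* The pair $(x_j,r_j)$ determines $\mu_j$ and $\mu_{j+1}$. The mean of an interval is strictly increasing in each endpoint, so $x_{j-1}$ and $x_{j+1}$ are determined, and with them $r_{j-1}$ and $r_{j+1}$. The recursion continues until it reaches the ends of $I$. The last cut point determines $\mu_k$ and hence $r_{k-1}$. This proves (i).

Part (ii) uses the exchange argument of Aubry and Le Daeron [1]. Put $e(a,b)=[G(b)-G(a)]^2/(b-a)$, and let $\mu$ be the mean of the corresponding cell. Then
$$\partial_a\partial_b\,e=\frac{2[\mu-F^{-1}(a)][F^{-1}(b)-\mu]}{b-a}>0.\tag{A1}$$
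Let $t$ and $s$ be maximizers for $k$ and $k-1$, and suppose that $t_{k-1}\le s_{k-2}$. Since $t_1>s_0$, there is a $j$ with $1\le j\le k-2$ and $s_{j-1}<t_j<t_{j+1}\le s_j$. Consider
$$(t_1,\dots,t_j,s_j,\dots,s_{k-2})\in V_k,\qquad(s_1,\dots,s_{j-1},t_{j+1},\dots,t_{k-1})\in V_{k-1}.$$
By (A1), the sum of the split functions at these two points is at least $B(t,k)+B(s,k-1)$. The first point is therefore a maximizer. It has the same last coordinate as $s$ but a different number of cells, contrary to (i).

For (iii), differentiation of (1) at a stationary point shows that $B^{(2)}$ is tridiagonal, with
$$B^{(2)}_{jj}=2r_j^2\Big(\frac1{\pi_j}+\frac1{\pi_{j+1}}\Big)-\frac{4r_j}{f(x_j)},\qquad B^{(2)}_{j,j+1}=\frac{2r_jr_{j+1}}{\pi_{j+1}}>0.\tag{A2}$$
At a maximizer it is negative semidefinite. If it is singular, then $0$ is its largest eigenvalue. By the Perron–Frobenius theorem this eigenvalue is simple and has a positive eigenvector; simplicity is also Proposition 1(i) of [12]. A null vector of the reduced matrix, extended by a zero, would be a null vector of $B^{(2)}$ with a zero entry. The reduced matrix is thus negative definite. ∎

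*Proof of Lemma 2.* By (A2),
$$-\tfrac12\tau^TB^{(2)}\tau=\sum_{j=1}^k\Big[q_{j-1}\xi_{j-1}^2+q_j\xi_j^2-\frac{(q_{j-1}\xi_{j-1}+q_j\xi_j)^2}{\pi_j}\Big].$$
Each summand equals the corresponding summand of (2) with $c_j=1-(q_{j-1}+q_j)/\pi_j$. Integration by parts gives
$$\int_{x_{j-1}}^{x_j}(x-\mu_j)f'(x)\,dx=q_{j-1}+q_j-\pi_j,$$
which identifies $c_j$. ∎

*Proof of the last assertion of Lemma 3.* The influence function of $\mu_{jn}(p)$ is $x$ clipped to $[x_{j-1},x_j]$, divided by $\pi_j$ and centered. That of a sample quantile is a step function. With $v_0=v_k=0$, the influence function of $v^TZ_n$ is therefore affine on the $j$th cell, with slope $2(r_{j-1}v_{j-1}+r_jv_j)/\pi_j$. Terms with index $0$ or $k$ are omitted. If its variance is zero, all these slopes vanish, and successively $v_1=\dots=v_{k-1}=0$. ∎
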